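\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\age}{\Delta}
\newcommand{\Fb}{\bar F}
\newcommand{\rc}{\rho_{\mathrm c}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\begin{document}
\title{A Square-Root Converse for Status Updates over I.I.D.\ Multicast Links, and When Earliest-$k$ Stopping Approaches It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source multicasts status updates to $n$ nodes over links with i.i.d.\ continuous delays, and uses instantaneous acknowledgements to decide when to replace the current update. Zhong, Soljanin and Yates found the average age of the scheme that stops at the earliest $k$ acknowledgements, and optimized $k$ for shifted exponential delays. We compare this scheme with all causal policies, for general delays. For every $n$ and every continuous delay distribution, the age of any causal policy is at least $e^{-5/\sqrt n}$ times the optimal age without feedback. The order $1/\sqrt n$ cannot be improved. If the delay has a unimodal density and a finite moment of some positive order, the best earliest $k$ scheme is asymptotically optimal as $n\to\infty$. Over log-concave densities, its worst-case ratio to the optimum is $1+\Theta(1/\sqrt n)$. Without unimodality, every fixed threshold can be asymptotically suboptimal, but under the same moment condition a cycle of thresholds comes arbitrarily close to the optimum for large $n$.
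\end{abstract}

\section{Introduction}

A vehicle that reports its position, or a sensor that feeds many controllers, must keep a whole population of receivers up to date with one transmission. The usual measure of success is the age of information \cite{Kaul}. A receiver whose newest update was generated at time $u(t)$ has age $t-u(t)$ at time $t$. When the receivers see different delays, the source has to decide how long to keep serving the slow ones before it moves on to a fresh update.

Zhong, Soljanin and Yates \cite{ZSY} proposed the \emph{earliest $k$} scheme, which moves on when $k$ of the $n$ nodes have acknowledged. Their main theorem \cite[Thm.~2]{ZSY} gives its average age in terms of the order statistics $X_{i:n}$ of the delays:
\begin{equation}\label{eq:zsy}
\age_{(k)}=\frac1k\sum_{i=1}^k\E[X_{i:n}]+\frac{2n-k}{2k}\E[X_{k:n}]+\frac{\Var[X_{k:n}]}{2\E[X_{k:n}]}.
\end{equation}
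For exponential delays with rate $\lambda$ and shift $c$, they deduced that the best fraction $k/n$ for large $n$ is $\sqrt{\lambda^2c^2+2\lambda c}-\lambda c$. The analysis has since been extended to prioritized receivers \cite{ZYS}, multihop networks \cite{BSU1}, several streams \cite{BSU2}, and deadlines \cite{LZC}. These works optimize within a prescribed family of schemes. Optimization over causal policies has been treated by dynamic programming, for slotted multicast with rateless codes in \cite{LLW} and for a single receiver with general delays in \cite{LIU}.

Also close to our work are results on preemption without feedback. Talak, Karaman and Modiano \cite{TKM} computed the age under renewal update generation, and showed that periodic generation is the best renewal process of a given rate for exponential service. For open-loop transmission with discrete blocklengths, Wegener and Jorswieck \cite{WJ} evaluated periodic schedules, found some that beat every constant schedule, and gave sufficient conditions for a constant schedule to be optimal. For the different objective of finishing one job in the least expected time, a fixed restart deadline is always optimal \cite{LSZ}.

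In this work, we ask how far \eqref{eq:zsy} is from the least age $\age_n^*$ of \emph{any} causal policy. Such a policy may use the clock, the identities and ages of the nodes that have responded, and the entire past. It may also randomize, or wait as in \cite{Sun}. For i.i.d.\ delays $X$ with a continuous CDF $F$, we prove the following.
\begin{itemize}
\item Let $\rc$ be the infimum of the age over cyclic sequences of deadlines, which use no feedback. For all $F$ and $n$, we have $e^{-5/\sqrt n}\rc\le\age_n^*\le\rc$ (Theorem~\ref{thm:converse}).
\item If $X$ has a unimodal density and $\E[X^\delta]<\infty$ for some $\delta>0$, then (Corollary~\ref{cor:main})
\[
\lim_{n\to\infty}\age_n^*=\lim_{n\to\infty}\min_k\age_{(k)}=\inf_{y:F(y)>0}\Bigl\{\frac y2+\frac{\E[\min(X,y)]}{F(y)}\Bigr\}.
\]
This covers gamma, Weibull, lognormal, Pareto and hyperexponential delays, with or without a shift.
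\item If the density is log-concave, then $\min_k\age_{(k)}\le e^{9/\sqrt n}\age_n^*$ for every $n\ge2$ (Theorem~\ref{thm:logconcave}). Here and in the first item, the order $1/\sqrt n$ is attained by uniform delays (Theorem~\ref{thm:uniform}).
\item Unimodality cannot be replaced by a nondecreasing hazard rate (Theorem~\ref{thm:ifr}). However, under the moment condition alone, cycles of thresholds approach the optimal age for large $n$ (Theorem~\ref{thm:limit}).
\end{itemize}

Sec.~\ref{sec:model} defines the policies and the metric. Sec.~\ref{sec:analysis} proves the converse, determines when one deadline suffices, and applies both results to the earliest $k$ scheme. Sec.~\ref{sec:eval} evaluates examples that show the limits of these results, and Sec.~\ref{sec:concl} concludes.

\section{System Model and Metric}\label{sec:model}

We use the network of \cite{ZSY}. Update $j$ needs service time $X_{ij}$ to reach node $i$. The $X_{ij}$ are i.i.d.\ copies of a random variable $X$. Throughout the paper, its CDF $F$ is continuous and $F(0)=0$. Update $j$ is generated at time $T_{j-1}$, where $T_0=0$, and is replaced at time $T_j=T_{j-1}+Y_j$. We call $[T_{j-1},T_j]$ \emph{interval $j$}. If $X_{ij}\le Y_j$, node $i$ receives the update at time $T_{j-1}+X_{ij}$ and acknowledges it at once. Otherwise it never receives that update.

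Let $A_{ij}$ be the age of node $i$ at the start of interval $j$, with $A_{i1}=0$. Its age during the interval is
\begin{equation}\label{eq:path}
\age_i(T_{j-1}+t)=t+A_{ij}\ind{X_{ij}>t},\qquad 0\le t\le Y_j.
\end{equation}

Let $\mathcal H_j$ be the $\sigma$-field generated by the service times of updates $1,\dots,j-1$ and by a random seed that is independent of all service times. A policy is \emph{causal} if $T_j\to\infty$ almost surely and each $Y_j\in[0,\infty]$ is a stopping time of the filtration
\[
\mathcal F_{j,t}=\mathcal H_j\vee\sigma\bigl(\ind{X_{ij}\le s}:s\le t,\ 1\le i\le n\bigr),\qquad t\ge0.
\]
Idling between updates needs no separate treatment. The source can keep the old update in service during the idle time and ignore the resulting acknowledgements, and this increases no age.

The average age of a policy is
\begin{equation}\label{eq:metric}
\limsup_{\tau\to\infty}\frac1\tau\,\E\int_0^\tau\frac1n\sum_{i=1}^n\age_i(t)\,dt,
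\end{equation}
and $\age_n^*$ is the infimum of \eqref{eq:metric} over causal policies. The earliest $k$ scheme takes $Y_j$ to be the $k$-th smallest of $X_{1j},\dots,X_{nj}$. A \emph{deadline} is a deterministic $Y_j$.

\section{Age Analysis}\label{sec:analysis}

\subsection{Notation and Cyclic Schemes}

We write $\Fb=1-F$ and
\[
m(y)=\E[\min(X,y)]=\int_0^y\Fb(t)\,dt,\qquad Q(u)=\inf\{t\ge0:F(t)\ge u\}.
\]
A \emph{cyclic scheme} applies $L$ stopping rules in rotation. Each rule is a symmetric function of the service times of the current update. For rule $l$, put
\[
y_l=\E[Y_l],\qquad q_l=\Pr[X_{1l}>Y_l],\qquad \mu_l=\E[\min(X_{1l},Y_l)].
\]
We require $q_l<1$ for some $l$. Extend these sequences periodically to all integers, and define
\begin{equation}\label{eq:zr}
z_l=\sum_{j<l}y_j\prod_{j<i<l}q_i,\qquad r_j=\sum_{l>j}\mu_l\prod_{j<i<l}q_i.
\end{equation}
Then $(z_l)$ is the periodic solution of $z_{l+1}=y_l+q_lz_l$. By periodicity, $\sum_{l=1}^L\mu_lz_l=\sum_{l=1}^Ly_lr_l$.

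\begin{lemma}\label{lem:cyclic}
A cyclic scheme with all $\E[Y_l^2]$ finite has average age
\begin{equation}\label{eq:cyclic}
\frac{\sum_{l=1}^L\bigl(\E[Y_l^2]/2+\mu_lz_l\bigr)}{\sum_{l=1}^Ly_l}.
\end{equation}
\end{lemma}
\begin{proof}
By symmetry it suffices to consider node 1. Let $D_j$ be the time from $T_j$ until this node receives one of the updates $j+1,j+2,\dots$. It is independent of the first $j$ intervals, and $\E[D_j]=r_j$. For $s\in[T_{j-1},T_j)$ put $d(s)=T_j+D_j$. The age $\age_1(t)$ is the measure of $\{s\in[0,t]:d(s)>t\}$, so
\[
\int_0^\tau\age_1(t)\,dt=\int_0^\tau\bigl(\min(d(s),\tau)-s\bigr)\,ds.
\]
Without the cut at $\tau$, interval $j$ contributes $Y_j^2/2+Y_jD_j$ to the right side. Let $B_b$ be the sum of these contributions over the $b$-th period, and let $\nu$ be the index of the period in progress at time $\tau$. The sequence $(B_b)$ is stationary and ergodic, and its mean is the numerator of \eqref{eq:cyclic}. Hence $\tau^{-1}\sum_{b\le\nu}B_b$ tends to \eqref{eq:cyclic} almost surely.

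Since $B_b$ is independent of $\{\nu\ge b\}$, Wald's identity and the elementary renewal theorem give the same limit for the means. The convergence therefore holds in $L^1$. The variables $\tau^{-1}\sum_{b\le\nu}B_b$ dominate $\tau^{-1}\int_0^\tau\age_1$, which has the same almost sure limit because $D_j/j\to0$ almost surely. The lemma follows.
\end{proof}

For $L=1$, with $p=1-q_1$, the age is
\begin{equation}\label{eq:single}
\frac{\E[Y^2]}{2\E[Y]}+\frac{\mu}{p}.
\end{equation}
This is \eqref{eq:zsy} when $Y=X_{k:n}$. It also has the form found in \cite[Lemma~2]{TKM} for $Y$ independent of the service time. If $\E[Y^2]=\infty$, the average age is infinite, because the age is at least the time elapsed in the current interval.

For a cycle of deadlines $\mathbf y=(y_1,\dots,y_L)$ we have $q_l=\Fb(y_l)$ and $\mu_l=m(y_l)$. We denote its age \eqref{eq:cyclic}, which does not depend on $n$, by $\rho(\mathbf y)$. In particular, $\rho(y)=y/2+m(y)/F(y)$ for a single deadline. Define
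\[
\rho_1=\inf_{y:F(y)>0}\rho(y),\qquad \rc=\inf_{L,\,\mathbf y}\rho(\mathbf y),\qquad a=\inf_{y:F(y)>0}\frac{y}{F(y)}.
\]
For every $y\ge0$ and every cycle of deadlines,
\begin{equation}\label{eq:basic}
\rho_1\le\frac{3a}2,\qquad m(y)\ge\frac a2F(y),\qquad z_l\ge a,\qquad r_l\ge\frac a2.
\end{equation}
The first bound follows from $\rho(y)\le 3y/(2F(y))$. For the second we may assume $a>0$. Then $F(t)\le t/a$ and $y\ge aF(y)$, so $m(y)\ge\int_0^{aF(y)}(1-t/a)\,dt\ge aF(y)/2$. The last two follow by inserting $y_j\ge a(1-q_j)$ and $\mu_l\ge a(1-q_l)/2$ in \eqref{eq:zr} and telescoping.

\subsection{Arbitrary Causal Stopping}

Given interval lengths $y_1,\dots,y_J$, define the \emph{fluid age} $Z$ as follows. Start from $z_1=0$, and let $z_{j+1}=y_j+z_j\Fb(y_j)$. At elapsed time $t$ in interval $j$, let $Z=t+z_j\Fb(t)$. The area under $Z$ is
\[
\Phi(y_1,\dots,y_J)=\sum_{j=1}^J\bigl(y_j^2/2+z_jm(y_j)\bigr).
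\]
For deterministic lengths, $Z$ is the expected age of a node.

We evaluate $\Phi$ at the random lengths that a causal policy produces. Driving a deterministic model with the realized actions is a familiar idea in mean-field control \cite{GGL}. Here, however, the horizon, the ages, the hazard rate and the number of updates per unit time are all unbounded. We need an error estimate that depends on none of them.

\begin{lemma}\label{lem:fluid}
Consider the first $J$ intervals of a causal policy, and suppose that $T_J\le\tau$ for a constant $\tau$. Let $C=\int_0^{T_J}\frac1n\sum_i\age_i(t)\,dt$ and $\Phi=\Phi(Y_1,\dots,Y_J)$. Then
\[
\bigl(\E[C]-\E[\Phi]\bigr)^2\le\frac{64}{3n}\,\E[C]\,\E[\Phi].
\]
\end{lemma}
\begin{proof}
Within an interval we omit the index $j$ and let $t$ be the elapsed time. By \eqref{eq:path}, the mean age of the nodes minus the fluid age is
\[
\eta(t)=\frac1n\sum_iA_i\ind{X_i>t}-z\Fb(t).
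\]
The values of $\eta$ and $Z$ at the end of an interval equal their values at the start of the next one. Both are zero initially. Denote their values at $T_J$ by $\eta_*$ and $Z_*$. The quantities $A_i$, $z$, $Z$ and $|\eta|$ are at most $\tau$, and $A_i$ and $z$ are $\mathcal H_j$-measurable.

On $\{t:F(t)<1\}$ put $\Lambda=-\ln\Fb$ and $W=\Fb^{-1/2}$. All integrals against $d\Lambda$ are restricted to this set. Beyond it $\eta=0$, and we put $W=1$ there. The product $\eta^2W$ has no jump at the boundary, since it equals $z^2\Fb^{3/2}$ after the last delivery.

The processes $N_i(t)=\ind{X_i\le t}-\Lambda(\min(t,X_i))$ are martingales for $\mathcal F_{j,t}$. Moreover, $\E\int H\,dN_i=0$ for every predictable $H$ with $\E\int_0^{X_i}|H|\,d\Lambda<\infty$ \cite{Bremaud}. This condition holds whenever $|H|$ is at most a constant times $W$, because
\begin{equation}\label{eq:two}
\E\int_0^{X_i}W\,d\Lambda=\int W^{-1}d\Lambda=\int_0^\infty e^{-x/2}dx=2.
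\end{equation}
With $V=\frac1n\sum_iA_iN_i$, we have the pathwise identities
\begin{equation}\label{eq:dyn}
d\eta=-\eta\,d\Lambda-dV,\qquad dZ=dt-z\Fb\,d\Lambda,\qquad dW=\tfrac12W\,d\Lambda.
\end{equation}

\emph{Step 1: the difference of the areas.} By \eqref{eq:dyn},
\[
d(\eta Z)=\eta\,dt-\eta\,(t+2z\Fb)\,d\Lambda-Z\,dV.
\]
Integrating over all intervals and taking expectations gives
\begin{equation}\label{eq:diff}
\E[C]-\E[\Phi]=\E[\eta_*Z_*]+\sum_j\E\int_0^{Y_j}\eta\,(t+2z\Fb)\,d\Lambda.
\end{equation}

\emph{Step 2: the size of $\eta$.} Almost surely no two deliveries coincide, and $\eta$ jumps by $-A_i/n$ at $X_i$. Hence
\[
d(\eta^2W)=-\tfrac32\eta^2W\,d\Lambda-2\eta(t-)W\,dV+\frac W{n^2}\sum_iA_i^2\,d\ind{X_i\le t}.
\]
Put $I_1=\sum_j\E\int_0^{Y_j}\eta^2W\,d\Lambda$. We have $W=1$ at the start of each interval and $W\ge1$ at its end. Summing over the intervals therefore gives
\begin{equation}\label{eq:energy}
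\E[\eta_*^2]+\tfrac32I_1\le\frac1{n^2}\sum_{i,j}\E\bigl[A_{ij}^2W(X_{ij})\ind{X_{ij}\le Y_j}\bigr].
\end{equation}

Since $\Fb(X_i)$ is uniform, the martingale $\E[W(X_i)\mid\mathcal F_{j,t}]$ starts at $2$. It equals $W(X_i)$ on $\{X_i\le t\}$, and it equals $2W(t)\ge2$ on $\{X_i>t\}$. Optional stopping at $Y$ yields
\[
\E\bigl[W(X_i)\ind{X_i\le Y}\mid\mathcal H_j\bigr]\le2\Pr[X_i\le Y\mid\mathcal H_j].
\]
Next, $\age_i^2$ starts at zero, grows at rate $2\age_i$, and falls by $(A_{ij}+X_{ij})^2-X_{ij}^2\ge A_{ij}^2$ when update $j$ is delivered. So on every sample path
\[
\sum_jA_{ij}^2\ind{X_{ij}\le Y_j}\le2\int_0^{T_J}\age_i(t)\,dt.
\]
Inserting these two bounds in \eqref{eq:energy}, we get
\begin{equation}\label{eq:I1}
\E[\eta_*^2]+\tfrac32I_1\le\frac4n\E[C].
\end{equation}

\emph{Step 3: the size of the other factor.} Integrating $d(Z^2/2)=Z\,dt-Zz\Fb\,d\Lambda$ shows that
\[
\sum_j\int_0^{Y_j}Zz\Fb\,d\Lambda=\Phi-Z_*^2/2.
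\]
Also $(t+2z\Fb)^2=t^2+4Zz\Fb$ and $\sum_jY_j^2\le2\Phi$. We use \eqref{eq:two} for the term $t^2\le Y_j^2$, and $W^{-1}\le1$ for the other term. This gives
\begin{align}
I_2:=\sum_j\E\int_0^{Y_j}(t+2z\Fb)^2W^{-1}d\Lambda
&\le\E\Bigl[2\sum_jY_j^2+4\Phi-2Z_*^2\Bigr]\notag\\
&\le8\E[\Phi]-2\E[Z_*^2].\label{eq:I2}
\end{align}

Finally, we apply the Cauchy--Schwarz inequality to \eqref{eq:diff} and use \eqref{eq:I1} and \eqref{eq:I2}:
\[
\bigl(\E[C]-\E[\Phi]\bigr)^2\le\bigl(\E[\eta_*^2]+\tfrac32I_1\bigr)\bigl(\E[Z_*^2]+\tfrac23I_2\bigr)\le\frac4n\E[C]\cdot\frac{16}3\E[\Phi].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:close}
Let $\phi(\tau)$ be the infimum of $\Phi$ over finite sequences of total length $\tau$. Then $\liminf_{\tau\to\infty}\phi(\tau)/\tau\ge\rc$.
\end{lemma}
\begin{proof}
It suffices to consider sequences with $\Phi\le\rc\tau$ and $\tau\ge1$. The implied constants below depend only on $F$. Append $N=\lceil\sqrt\tau\rceil$ intervals of length $y^\circ=Q(1/2)$, and regard the result as a cycle. Let $\zeta$ be the periodic solution \eqref{eq:zr} at the start of this cycle. Each appended interval maps $z$ to $y^\circ+z/2$. Thus $\zeta\le2y^\circ+2^{-N}(\zeta+\tau)$, so $\zeta=O(1)$.

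Let $S(t)$ be the probability that a node receives nothing in $[0,t]$ under the original sequence. Starting from $\zeta$ in place of $0$ adds $\zeta S(t)$ to the fluid age $Z(t)$. Since $Z(t)\ge tS(t)$, the added area on $[0,\tau]$ is at most $\zeta(\sqrt\tau+\Phi/\sqrt\tau)=O(\sqrt\tau)$.

Since $Z$ grows from zero at rate at most one, $Z(\tau)^2\le2\Phi$. The $i$-th appended interval therefore starts at fluid age at most $2y^\circ+2^{1-i}(\zeta+\sqrt{2\Phi})$. So the appended intervals have total area $O(\sqrt\tau)$. The cycle has length at least $\tau$, and hence $\rc\tau\le\Phi+O(\sqrt\tau)$.
\end{proof}

Lemmas~\ref{lem:cyclic} and \ref{lem:close} show that $\rc$ is the optimal average age of a source without feedback. We can now bound what feedback adds.

\begin{theorem}\label{thm:converse}
For every continuous $F$ and every $n\ge1$,
\[
e^{-5/\sqrt n}\,\rc\le\age_n^*\le\rc.
\]
\end{theorem}
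\begin{proof}
Cycles of deadlines are causal, which gives the upper bound. For the lower bound, fix a causal policy and $\tau>0$. Replace $Y_j$ by the stopping time $\min(Y_j,(\tau-T_{j-1})^+)$, and apply Lemma~\ref{lem:fluid} to the first $J$ intervals. If $\E[\Phi]>0$, then $x=\E[C]/\E[\Phi]$ is positive, and
\[
|\ln x|\le|x^{1/2}-x^{-1/2}|\le\frac8{\sqrt{3n}}<\frac5{\sqrt n}.
\]
So $\E[C]\ge e^{-5/\sqrt n}\E[\Phi]$ in all cases. Almost surely, finitely many intervals cover $[0,\tau]$. Monotone convergence as $J\to\infty$ therefore gives
\[
\E\int_0^\tau\frac1n\sum_i\age_i(t)\,dt\ge e^{-5/\sqrt n}\phi(\tau).
\]
Divide by $\tau$ and apply Lemma~\ref{lem:close}.
\end{proof}

\subsection{Stopping at a Fixed Deadline}

We next ask when one deadline is as good as any cycle. Say that $F(t)/t$ is \emph{unimodal} if, for some $y_0\ge0$, it is nondecreasing on $(0,y_0)$ and nonincreasing on $(y_0,\infty)$.

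This holds if $X$ has a unimodal density, meaning one that is nondecreasing on $(0,t_0)$ and nonincreasing on $(t_0,\infty)$ for some $t_0\ge0$. Indeed, $F$ is then convex on $[0,t_0]$, so $F(t)/t$ is nondecreasing there. It is concave on $[t_0,\infty)$, so the superlevel sets of $F(t)/t$ in that range are intervals. Since $F(t)/t\to0$ as $t\to\infty$, the claim follows.

\begin{theorem}\label{thm:unimodal}
If $F$ is continuous and $F(t)/t$ is unimodal, then $\rc=\rho_1$. Consequently $e^{-5/\sqrt n}\rho_1\le\age_n^*\le\rho_1$ for every $n$.
\end{theorem}
\begin{proof}
By \eqref{eq:basic} we may assume $a>0$. The function $y/F(y)$ is finite and nondecreasing for $y>y_0$. For $x\ge0$ define
\[
s(x)=\sup\bigl(\{y_0\}\cup\{y>y_0:y/F(y)\le x\}\bigr),\qquad
h(x)=\int_0^x\max\Bigl(\rho_1-\frac{s(v)}2,\frac a2\Bigr)dv.
\]
The function $s$ is finite and nondecreasing. Thus $h$ is concave, with slope at least $a/2$. We claim that for all $z\ge a$ and $y\ge0$,
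\begin{equation}\label{eq:bellman}
\Gamma(y):=\frac{y^2}2+zm(y)-\rho_1y+h\bigl(y+z\Fb(y)\bigr)-h(z)\ge0.
\end{equation}
By \eqref{eq:basic}, this applies to every pair $(y_l,z_l)$ of a cycle. The terms in $h$ cancel when we sum over the cycle. We then get $\rho(\mathbf y)\ge\rho_1$, which proves the theorem. Since $\Gamma(0)=0$, it remains to prove \eqref{eq:bellman} for $y>0$.

\emph{Case 1: $y\ge y_0$.} Put $z'=y+z\Fb(y)$ and $b=\max(\rho_1-y/2,a/2)$. The definition of $\rho_1$ and \eqref{eq:basic} give $m(y)\ge bF(y)$. Therefore
\[
\frac{y^2}2+zm(y)-\rho_1y\ge b\bigl(zF(y)-y\bigr)=b(z-z').
\]
The point $z'$ is a convex combination of $z$ and $y/F(y)$. For $x<y/F(y)$ we have $s(x)\le y$, so the slope of $h$ is at least $b$. For $x>y/F(y)$ we have $s(x)\ge y$, so the slope is at most $b$. On either side of $y/F(y)$, it follows that $h(z')-h(z)\ge b(z'-z)$. Hence $\Gamma(y)\ge0$.

\emph{Case 2: $y<y_0$.} Now $a=y_0/F(y_0)\ge y_0$. Put $\theta=y/y_0$ and $G(t)=t/a-F(t)$. Then $G\ge0$, $G(y_0)=0$, and $G(t)/t$ is nonincreasing on $(0,y_0]$. Direct substitution gives
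\[
y+z\Fb(y)=(1-\theta)z+\theta\bigl(y_0+z\Fb(y_0)\bigr)+zG(y).
\]
The concavity of $h$ and the lower bound on its slope imply
\begin{equation}\label{eq:hpart}
h\bigl(y+z\Fb(y)\bigr)-h(z)\ge\theta\Bigl[h\bigl(y_0+z\Fb(y_0)\bigr)-h(z)\Bigr]+\frac a2zG(y).
\end{equation}
The area of the interval is
\[
P(y):=\frac{y^2}2+zm(y)=zy-\Bigl(\frac za-1\Bigr)\frac{y^2}2+z\int_0^yG(t)\,dt.
\]
Since $z\ge a$, the first two terms on the right form a concave function of $y$ that vanishes at $0$. Also $G(t)\ge tG(y)/y$ on $[0,y]$, and the reverse inequality holds on $[y,y_0]$. Hence
\begin{align}
P(y)-\theta P(y_0)&\ge z\Bigl[(1-\theta)\int_0^yG-\theta\int_y^{y_0}G\Bigr]\notag\\
&\ge\frac{zG(y)}{2y}\bigl[(1-\theta)y^2-\theta(y_0^2-y^2)\bigr]=-\frac{y_0-y}2\,zG(y).\label{eq:ppart}
\end{align}
Adding \eqref{eq:hpart} and \eqref{eq:ppart} gives
\[
\Gamma(y)\ge\theta\,\Gamma(y_0)+\tfrac12(a-y_0+y)\,zG(y).
\]
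The right side is nonnegative by Case 1 and $a\ge y_0$.
\end{proof}

\subsection{Stopping at Earliest $k$}

For large $n$, a threshold $k\approx\alpha n$ acts like the deadline $Q(\alpha)$. The next theorem makes this precise, and it also accounts for thresholds near $1$ and $n$.

\begin{theorem}\label{thm:limit}
Let $F$ be continuous, with $\E[X^\delta]<\infty$ for some $\delta>0$.
\begin{enumerate}
\item[(a)] $\lim_{n\to\infty}\min_{1\le k\le n}\age_{(k)}=\rho_1$.
\item[(b)] For every $\epsilon>0$ there are $L$ and $\alpha_1,\dots,\alpha_L\in(0,1)$ with the following property. For all large $n$, the cyclic scheme with thresholds $k_l=\lceil\alpha_ln\rceil$ has average age at most $\age_n^*+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Thresholds imitate deadlines.} Let $Q$ be continuous at $\alpha\in(0,1)$, and let $k=\lceil\alpha n\rceil$. By the law of large numbers, $X_{k:n}\to Q(\alpha)$ in probability. A union bound gives $\Pr[X_{k:n}>t]\le(2\Fb(t)^{1-\alpha})^n$. Since $\Fb(t)\le\E[X^\delta]t^{-\delta}$, the third moments of $X_{k:n}$ are bounded for large $n$. The convergence therefore holds in $L^2$. By Lemma~\ref{lem:cyclic}, if $Q$ is continuous at $\alpha_1,\dots,\alpha_L\in(0,1)$, the age under the thresholds $\lceil\alpha_ln\rceil$ tends to
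\begin{equation}\label{eq:imitate}
\rho\bigl(Q(\alpha_1),\dots,Q(\alpha_L)\bigr).
\end{equation}

\emph{Such deadlines suffice.} Take a cycle $\mathbf y$ with either $L=1$ or $\rho(\mathbf y)\le\rho_1$. These cycles approach the infimum $\rc$, and those with $L=1$ approach $\rho_1$. Shorten each $y_l$ to $Q(F(y_l))$, which leaves $q_l$ unchanged. We claim that this does not increase the age. For $L=1$ the claim is clear. Otherwise, while $q_l$ stays fixed, the numerator of \eqref{eq:cyclic} has derivative
\[
y_l+q_lz_l+r_l=z_{l+1}+r_l\ge\frac{3a}2\ge\rho_1
\]
with respect to $y_l$, by \eqref{eq:basic}. So the numerator falls by at least $\rho(\mathbf y)$ times the length removed, which proves the claim.

Now discard the intervals of length zero. The function $Q$ is left-continuous and has at most countably many discontinuities. We can therefore approximate each remaining $F(y_l)$ from below by continuity points $\alpha_l$, and \eqref{eq:imitate} then approaches the age of the shortened cycle. This proves the upper bound in (a). It also proves (b), since $\age_n^*\to\rc$ by Theorem~\ref{thm:converse}.

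\emph{The lower bound in (a).} We need only consider thresholds with $\E[X_{k:n}^2]<\infty$. First let $k<n$, and let $Y'$ be the $k$-th smallest of $X_2,\dots,X_n$. Then $\min(X_1,X_{k:n})=\min(X_1,Y')$. In \eqref{eq:single} we thus have
\begin{equation}\label{eq:loo}
\mu=\E[m(Y')],\qquad p=\frac kn=\E[F(Y')].
\end{equation}
The variable $F(Y')$ has law $\mathrm{Beta}(k,n-k)$. Weighting this law by $F(Y')/p$ gives $\mathrm{Beta}(k+1,n-k)$, which is the law of $F(X_{k+1:n})$. By the definition of $\rho_1$, we have $m(t)\ge F(t)\bigl(\rho_1-\frac12\min(t,2\rho_1)\bigr)$. Hence
\[
\frac\mu p\ge\rho_1-\tfrac12\E[\min(X_{k+1:n},2\rho_1)].
\]
The first term of \eqref{eq:single} is at least $\frac12\E[\min(X_{k:n},2\rho_1)]$. Therefore
\[
\age_{(k)}\ge\rho_1-\frac12\int_0^{2\rho_1}\binom nkF(t)^k\Fb(t)^{n-k}dt.
\]
For each $t$, the maximum of the integrand over $1\le k<n$ is at most one and tends to zero. So the integral tends to zero uniformly in $k$.

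Finally, $\age_{(n)}\ge\E[X]+\E[X_{n:n}]/2$. This tends to $\rho(Q(1))\ge\rho_1$ if $X$ is bounded, and to infinity otherwise.
\end{proof}

\begin{corollary}\label{cor:main}
Let $X$ have a unimodal density $f$ with mode $t_0$, and let $\E[X^\delta]<\infty$ for some $\delta>0$. Then
\[
\lim_{n\to\infty}\min_k\age_{(k)}=\lim_{n\to\infty}\age_n^*=\rho_1.
\]
Moreover, define
\begin{equation}\label{eq:ystar}
y^*=\inf\bigl\{y>t_0:F(y)-F(y)^2/2\ge f(y)m(y)\bigr\},\qquad\alpha^*=F(y^*).
\end{equation}
Then $\rho_1=\lim_{y\downarrow y^*}\rho(y)$. If $0<\alpha^*<1$, the age under $k=\lceil\alpha^*n\rceil$ tends to $\rho_1$.
\end{corollary}
\begin{proof}
The first statement combines Theorems~\ref{thm:unimodal} and \ref{thm:limit}. Put $\psi=F-F^2/2-fm$. On $\{F>0\}$ the function $\rho$ is locally absolutely continuous, with $\rho'=\psi/F^2$ almost everywhere. The product rule gives $d\psi=-m\,df$ on each side of $t_0$. Since $f$ is integrable and monotone near $0$ and near infinity, $tf(t)\to0$ at both ends. Thus $\psi(0+)=0$ and $\psi(\infty)=1/2$.

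It follows that $\psi\le0$ on $(0,t_0)$ and that $\psi$ is nondecreasing on $(t_0,\infty)$. So $y^*$ is finite, and $\rho$ is nonincreasing before $y^*$ and nondecreasing after it. The last statement follows from \eqref{eq:imitate}, because $F$ is strictly increasing on $\{0<F<1\}$.
\end{proof}

For log-concave densities, we obtain a guarantee at every network size that is uniform in the distribution.

\begin{theorem}\label{thm:logconcave}
If $X$ has a log-concave density, then for every $n\ge2$,
\[
\age_n^*\le\min_{1\le k\le n}\age_{(k)}\le e^{9/\sqrt n}\,\age_n^*.
\]
\end{theorem}
\begin{proof}
A log-concave density is unimodal and has a nondecreasing hazard rate $f/\Fb$ \cite{BP}. For $0<u<1$, let $M(u)=m(Q(u))$, which is the total time on test transform of reliability theory. Put
\[
R(u)=\rho(Q(u))=\frac{Q(u)}2+\frac{M(u)}u,\qquad g(x)=Q(1-e^{-x}).
\]
Then $\rho_1=\inf_uR(u)$. Both $M'(u)=(1-u)Q'(u)$ and $g'(x)$ are reciprocal hazard rates. So $M$ and $g$ are nonnegative, increasing and concave. In particular, $M(u)/u$ and $g(x)/x$ are nonincreasing.

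\emph{Step 1: a threshold versus its deadline.} Let $k<n$ and $\alpha=k/n$. By \eqref{eq:loo} and Jensen's inequality, $\mu\le M(\alpha)$. We may write $Y=X_{k:n}=g(\xi)$, where $\xi$ is the $k$-th smallest of $n$ independent unit exponentials. Its moments satisfy
\[
\alpha\le\E[\xi]=\sum_{i=n-k+1}^n\frac1i\le-\ln(1-\alpha),\qquad
\Var[\xi]=\sum_{i=n-k+1}^n\frac1{i^2}\le\frac\alpha{n-k}.
\]
Jensen's inequality gives $\E[Y]\le Q(\alpha)$.

Let $\tilde g$ be the multiple of $g$ with $\E[\tilde g(\xi)]=\E[\xi]$. There is an $x_0>0$ such that $\tilde g(x)\ge x$ for $x<x_0$ and $\tilde g(x)\le x$ for $x>x_0$. Hence
\[
\bigl(\tilde g(\xi)-\xi\bigr)\bigl(\tilde g(\xi)+\xi-\tilde g(x_0)-x_0\bigr)\le0.
\]
Taking expectations gives $\E[\tilde g(\xi)^2]\le\E[\xi^2]$, and so
\[
\frac{\E[Y^2]}{\E[Y]^2}\le\frac{\E[\xi^2]}{\E[\xi]^2}\le1+\frac1{\alpha(n-k)}.
\]
Since $M(\alpha)\ge(1-\alpha)Q(\alpha)$, we also have $Q(\alpha)/2\le\alpha R(\alpha)$. Now \eqref{eq:single} yields
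\begin{equation}\label{eq:step1}
\age_{(k)}\le\Bigl(1+\frac1{n-k}\Bigr)R(k/n).
\end{equation}

\emph{Step 2: changing the fraction.} For $\alpha,\beta\in(0,1)$, we claim that
\begin{equation}\label{eq:step2}
\frac{R(\alpha)}{R(\beta)}\le
\begin{cases}
1+\dfrac12\ln\dfrac{1-\beta}{1-\alpha},&\beta\le\alpha,\\[2mm]
\dfrac{2+\alpha}{3\alpha},&\beta\ge\alpha.
\end{cases}
\end{equation}
In the first case, $M(\alpha)/\alpha\le M(\beta)/\beta$. Also $M'(u)\le M(\beta)/\beta\le R(\beta)$ for $u\ge\beta$, and we integrate $Q'(u)=M'(u)/(1-u)$ from $\beta$ to $\alpha$. In the second case, $R(\beta)\ge Q(\alpha)/2+M(\alpha)$, and the bound follows from $M(\alpha)\le Q(\alpha)$.

\emph{Step 3: choosing $k$.} Fix $\beta\in(0,1)$. Let $r=\lfloor\sqrt n\rfloor$, so that $\sqrt n/2\le r\le n/2$. Take $k=\min(\lceil\beta n\rceil,n-r)$ and $\alpha=k/n$. If $k=\lceil\beta n\rceil$, the first bound in \eqref{eq:step2} is at most $1+1/(2r)$. Otherwise $\alpha=1-r/n<\beta$, and the second bound is at most $1/\alpha\le1+2/\sqrt n$. In both cases, \eqref{eq:step1} gives $\age_{(k)}\le(1+2/\sqrt n)^2R(\beta)$. Taking the infimum over $\beta$, we get $\min_k\age_{(k)}\le e^{4/\sqrt n}\rho_1$. Theorem~\ref{thm:unimodal} completes the proof.
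\end{proof}

The same estimates give the exact cost of choosing the fraction without knowing the distribution.

\begin{corollary}\label{cor:blind}
For $\alpha\in(0,1)$, with the supremum taken over log-concave densities,
\[
\sup_F\lim_{n\to\infty}\frac{\age_{(\lceil\alpha n\rceil)}}{\age_n^*}=\max\Bigl\{1-\frac12\ln(1-\alpha),\ \frac{2+\alpha}{3\alpha}\Bigr\}.
\]
The right side is smallest at $\alpha\approx0.596$, where it is about $1.453$.
\end{corollary}
\begin{proof}
By \eqref{eq:imitate} and Theorem~\ref{thm:unimodal}, the limit is $R(\alpha)/\rho_1$. So \eqref{eq:step2} gives the upper bound. The unit exponential has $R(\alpha)=1-\frac12\ln(1-\alpha)$ and $\rho_1=1$. The exponential with shift $1$ and rate $\lambda\to\infty$ has $R(\alpha)\to1/2+1/\alpha$ and $\rho_1\to3/2$.
\end{proof}

\section{Evaluation}\label{sec:eval}

We evaluate three delay models analytically. First consider the exponential delay with rate $\lambda$ and shift $c>0$. At $y=Q(\alpha)$ we have $f(y)=\lambda(1-\alpha)$ and $m(y)=c+\alpha/\lambda$. Equality in \eqref{eq:ystar} becomes $\alpha^2+2\lambda c\alpha-2\lambda c=0$. Its positive root is the fraction $\sqrt{\lambda^2c^2+2\lambda c}-\lambda c$ of \cite{ZSY}, so \eqref{eq:ystar} extends that formula to unimodal densities.

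It was suggested in \cite{ZSY} that the heaviness of the tail governs the choice of threshold. For large $n$, the far tail plays no part once the moment condition holds. Indeed, $\rho(y)\ge y/2$, so $\rho_1$ and its minimizers are determined by $F$ on $[0,2\rho_1]$. By the proof of Corollary~\ref{cor:main}, every nonincreasing density has $\alpha^*=0$, however light its tail. A lognormal density has $\rho(y)\to\infty$ as $y\downarrow0$, and hence $\alpha^*>0$, although its tail is heavy.

The second example shows that the order $1/\sqrt n$ in Theorems~\ref{thm:converse}, \ref{thm:unimodal} and \ref{thm:logconcave} cannot be improved.

\begin{theorem}\label{thm:uniform}
Let $X$ be uniform on $[0,1]$. Then $\rc=\rho_1=1$, and for every $n$,
\[
\age_n^*\le1-\frac1{28\sqrt n},\qquad\min_k\age_{(k)}\ge1-\frac1{2n+2}.
\]
Consequently, the supremum of $\min_k\age_{(k)}/\age_n^*$ over log-concave densities is $1+\Theta(1/\sqrt n)$ as $n\to\infty$.
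\end{theorem}
\begin{proof}
We have $\rho(y)=1$ for $0<y\le1$ and $\rho(y)>1$ for $y>1$. So $\rc=\rho_1=1$ by Theorem~\ref{thm:unimodal}. Since $\E[X_{i:n}]=i/(n+1)$, the first two terms of \eqref{eq:zsy} add up to $1-1/(2n+2)$ for every $k$.

Let $N$ be the number of acknowledgements received by elapsed time $1/2$. Consider the rule that sets $Y=1/2$ if $N>n/2$, and $Y=1$ otherwise. With $\gamma=\E[(N/n-1/2)^+]$, it satisfies
\[
p=\E[Y]+\gamma,\qquad\E[Y^2]=\frac{3\E[Y]-1}2,\qquad\mu=\frac12-\frac{1-p}4.
\]
The last identity holds because the service time of a node that misses the update is conditionally uniform on $(1/2,1)$. By \eqref{eq:single}, the age of this rule is
\[
1-\frac1{4\E[Y]}+\frac1{4p}=1-\frac\gamma{4p\,\E[Y]}\le1-\frac\gamma4.
\]
The variable $S=2N-n$ is a sum of $n$ independent random signs, and $\gamma=\E|S|/(4n)$. H\"older's inequality gives $\E|S|\ge\E[S^2]^{3/2}/\E[S^4]^{1/2}\ge\sqrt{n/3}$. Thus $\gamma/4\ge1/(16\sqrt{3n})\ge1/(28\sqrt n)$. The final statement follows from these bounds and Theorem~\ref{thm:logconcave}.
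\end{proof}

The last example shows that a single threshold can remain suboptimal in the limit. It is a multicast counterpart of the observation in \cite{WJ} that constant schedules need not be optimal.

\begin{theorem}\label{thm:ifr}
There is a continuous delay distribution with a nondecreasing hazard rate for which
\[
\lim_{n\to\infty}\min_k\age_{(k)}>1.02\lim_{n\to\infty}\age_n^*.
\]
\end{theorem}
\begin{proof}
Let $\lambda\approx0.8526$ solve $\lambda e^\lambda=2$. Let the hazard rate be $\lambda$ on $[0,1]$ and a large integer $K$ on $(1,\infty)$. Then $m(1)=1/\lambda-1/2$. For $y\le1$ we have $\rho(y)=y/2+1/\lambda$. For $y>1$ we have $\rho(y)\ge1/2+m(1)=1/\lambda$. So $\rho_1=1/\lambda>1.172$ for every $K$.

Consider the cycle made of one deadline $1+K^{-1/2}$ followed by $K$ deadlines $1/K$, and let $K\to\infty$. The fluid age at the end of the long interval tends to $1$. Each short interval maps $z$ to $1/K+e^{-\lambda/K}z$. Over the short intervals, the fluid age therefore tends to $1/\lambda-de^{-\lambda t}$ for $0\le t\le1$, where $d=1/\lambda-1$. The length of the cycle tends to $2$, and its area tends to
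\[
\Bigl(\frac1\lambda-d\,m(1)\Bigr)+\Bigl(\frac12+m(1)\Bigl(\frac1\lambda-de^{-\lambda}\Bigr)\Bigr)=\frac2\lambda-d\,m(1)e^{-\lambda}<2.297.
\]
Thus $\rc<1.149$ for large $K$. Theorems~\ref{thm:converse} and \ref{thm:limit}(a) give the result.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

For multicast over links with i.i.d.\ continuous delays, instantaneous feedback lowers the optimal average age by a fraction of at most $5/\sqrt n$, and uniform delays attain this order. For unimodal densities with a finite moment of some positive order, the optimized age formula of \cite{ZSY} is, as $n\to\infty$, the least age of any causal policy. For log-concave densities, its worst-case relative excess is $\Theta(1/\sqrt n)$. Without unimodality a cycle of thresholds may be needed, and under the moment condition such cycles suffice in the limit.

We have not determined the optimal policy for finite $n$. The best constant in Theorem~\ref{thm:converse}, which lies between $1/28$ and $5$, is also open. Other natural questions are to characterize all distributions with $\rc=\rho_1$, and to extend the converse to links with different delay distributions.

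\end{document}
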